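# Minimax regret for branching bandits through pooled learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a branching bandit, a pulled arm pays a reward and is replaced by a random collection of new arms. The model contains Markovian bandits, arm-acquiring bandits and the scheduling of multiclass queues. We ask how fast its optimal policy can be learned when the reward and offspring laws of its $D$ arm types are unknown. The underlying Markov decision process (MDP) has infinitely many states, and we place no restriction on the offspring laws. We decompose its Bellman residual into terms that involve one arm and one number summarizing all other arms. With this decomposition, we (i) give a polynomial-time index policy with regret $O(H\sqrt{DK}\log(DHK))$ for every number $K$ of episodes of mean length $H$, and (ii) show that this is optimal up to the logarithm. As a special case, we close the gap that Gast, Gaujal and Khun left open for Markovian bandits, with no burn-in period.

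*Keywords:* branching bandits, Gittins index, data pooling, reinforcement learning, minimax regret

## 1. Introduction

Work often creates more work. An inspection uncovers faults that need repair, an experiment suggests further experiments, and new jobs arrive while a server is busy. A planner who handles one task at a time must weigh the reward of each task against the tasks that it will create. Weiss [16] formalized this problem as the branching bandit, which extends the Markovian bandit of Gittins [8] and the arm-acquiring bandit of Whittle [18]. When the model is known, it is optimal to assign an index to each type of task and always work on a task of highest index. Scully and Terenin [14] give a recent account.

We study the case in which the model must be learned from experience. Its minimax regret is open even for Markovian bandits, where each pull has exactly one offspring. For $n$ arms with $S$ states each, Gast, Gaujal and Khun [7] proved an upper bound with leading term $\tilde O(H^{3/2}S\sqrt{nK})$ and a lower bound $\Omega(\sqrt{HnSK})$. They left the factor $H\sqrt S$ between the two unresolved, and their efficient frequentist algorithm loses a further factor $H$. Q-learning methods for the indices have also been studied [4]. For general branching bandits, we know of no regret bound.

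Results for tabular MDPs [2, 20] do not apply. The state space is infinite, and an unrestricted offspring law cannot be estimated in total variation at any uniform rate. Moreover, a type can recur within an episode, so its estimated law is correlated with the estimated values to which that law is applied. This correlation usually produces a burn-in period during which the regret bound is suboptimal. Burn-in has been eliminated for time-inhomogeneous tabular MDPs [19], while recent accounts list the time-homogeneous case as open [3, 21].

We take the idea of pooling from Drent, Drent and van Houtum [5], who study systems that pool their data to learn a common parameter. Their statistic is linear in the observations, and their predictive law is closed under convolution. Each system therefore sees all the others through one aggregate variable, and a high-dimensional MDP reduces to two-dimensional ones. A similar separation holds for a population of arms. It leads to tables indexed by a type and a priority level. At a fixed level, the learner's whole history of policies is just a shrinking set of types. That history is short to describe, which allows us to control the correlation above.

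We also use several other known ideas. The product formula for the optimal value goes back to Whittle [17, 18] and Weiss [16]. Inflating tail probabilities level by level appears in work on learning Pandora's box and related problems, where each item is sampled at most once per episode [1, 11]; see also [9]. Monotone variance bonuses and self-bounding variance sums are from [20]. Doubling batches, with a union bound over their update orders, are from [19]. Our counting argument is related to description-length bounds in adaptive data analysis [6] and to the counting of execution logs in [13].

Our contributions are the following.

1. We give an exact decomposition of the Bellman residual of a branching bandit that remains valid for inexact indices and values (Theorem 1).
2. We show that the learner's estimates are dominated by values computed in the true model with enlarged confidence radii. The total enlargement is only a constant factor (Proposition 2).
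3. We determine the minimax regret up to one logarithm, for all $K$, all $D\ge4$ and all $H\ge2$ (Theorems 2 and 3). The upper bound does not depend on the number of arms and needs no moment condition on the offspring.
4. We apply the result to a multiclass queue with unknown service, routing and arrival laws, without any stability assumption (Theorem 4).

Section 2 describes the model and Section 3 decomposes it. Section 4 presents the learner and its properties, and Section 5 gives the regret bounds. Section 6 treats queues and Section 7 concludes. Longer proofs are in the appendix.

## 2. Model description

Arms have types in $\mathcal X=\{1,\dots,D\}$. A *population* is a vector $z\in\mathcal Z=\mathbb N_0^D$ that counts the arms of each type. We write $e_x$ for the population consisting of one arm of type $x$.

In each step, the learner pulls an arm of some type $x$ with $z_x\ge1$. It observes a reward $R\in[0,1]$ and an offspring vector $\xi\in\mathcal Z$, and the population becomes $z-e_x+\xi$. The pair $(R,\xi)$ is drawn afresh from an unknown law that depends only on $x$. Let $r(x)$ be the mean reward and $P_x$ the law of $\xi$. For a function $\varphi$ on $\mathcal Z$, we write $P_x\varphi$ for its mean under $P_x$.

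After each pull, the episode ends independently with a known probability $h=1-\beta\in(0,1)$. It also ends if the population is empty. Put $H=1/h$. Let $V^\pi(z)\in[0,1]$ be $h$ times the expected total reward of policy $\pi$ in an episode started from $z$, and let $V^*=\sup_\pi V^\pi$.

There are $K$ episodes. The initial population $z^k$ of episode $k$ may depend arbitrarily on the past. The regret is
$$
\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(HV^*(z^k)-\text{total reward in episode }k\big).
$$
A Markovian bandit with $n$ arms and $S$ states per arm is the case $D=nS$ in which every pull has one offspring, namely the next state of the pulled arm.

Throughout, we set
$$
L=\lceil\log_2(8DHK)\rceil,\qquad \varepsilon=1/\lceil HK\rceil,\qquad J=\lceil HL\rceil .
$$
Thus $L\ge3$ and $\beta^J\le2^{-L}\le\varepsilon$.

The learner pools the observations from all arms of the same type. For $j=0,\dots,L$, *batch* $j$ of type $x$ consists of the pulls of that type numbered $2^j,\dots,2^{j+1}-1$. The *current batch* of $x$ in episode $k$ is the last one completed before that episode. If this batch has size $N$, let $\hat r_k(x)$ and $\hat P_{k,x}$ be its mean reward and empirical offspring law, and put
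$$
\theta_k(x)=36L/N,\qquad \bar r_k(x)=\hat r_k(x)+\sqrt{\theta_k(x)}.
$$
If $x$ has no completed batch, take $\theta_k(x)=1$, $\hat r_k(x)=0$ and any $\hat P_{k,x}$.

For a law $P$ on $\mathcal Z$, a function $\varphi:\mathcal Z\to[0,1]$ and a radius $\theta>0$, define the inflated mean
$$
F(P,\varphi,\theta)=\min\Big\{1,\ P\varphi+\sqrt{\theta\operatorname{Var}_P(\varphi)+\theta^2}\Big\}.
$$
It equals $1$ whenever $\theta\ge1$. The following lemma contains the other facts about $F$ that we need.

**Lemma 1.**

(i) *$F(P,\varphi,\theta)$ is non-decreasing in $\theta$, and in $\varphi$ for the pointwise order.*

(ii) *Fix $\varphi$, and let $\hat P$ be the empirical law of $N$ independent draws from $P$. If $N\theta\ge9$, then with probability at least $1-4e^{-N\theta/9}$,*
$$
P\varphi\le F(\hat P,\varphi,\theta)\le F(P,\varphi,4\theta).
$$

*Proof.* See Appendix A.1. ∎

## 3. Markov decision process formulation

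The optimal value is the unique bounded solution of $V^*(0)=0$ and
$$
V^*(z)=\max_{x:\,z_x\ge1}\Big\{hr(x)+\beta\,\mathbb E_{\xi\sim P_x}V^*(z-e_x+\xi)\Big\}.\tag{1}
$$
To separate one arm from the others, define for $p\in[0,1]^D$
$$
\Phi_p(z)=1-\prod_{x}(1-p(x))^{z_x},
$$
with $0^0=1$. This function is non-decreasing in $p$ and satisfies
$$
1-\Phi_p(z+z')=(1-\Phi_p(z))(1-\Phi_p(z')).\tag{2}
$$

An *index* is a function $g:\mathcal X\to[0,1]$. Its *priority rule* always pulls an available type with the largest $g$, breaking ties arbitrarily. A type $x$ is *open* at level $m\in[0,1]$ if $g(x)>m$, and *closed* otherwise. Let $p^g_m$ be the least solution of
$$
p(x)=\mathbf 1\{g(x)>m\}\,(h+\beta P_x\Phi_p),\qquad x\in\mathcal X.\tag{3}
$$
The right side is monotone and continuous in $p$, so $p^g_m$ is the increasing limit of the iteration started from $0$. It lies below every vector that satisfies (3) with "$\ge$". In particular, it is non-decreasing in $g$ and non-increasing in $m$. Finally, put
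$$
\psi^g_x(s)=h(s-r(x))-\beta\int_s^1P_x\Phi_{p^g_m}\,dm .
$$
This function is strictly increasing and 1-Lipschitz, and $\psi_x^g(0)\le0\le\psi_x^g(1)$.

Part (i) of the next theorem is the decomposition that we use for learning. Part (ii) recovers the classical index theorem [16] in our notation.

**Theorem 1.**

(i) *Let $g$ be an index and let $f:\mathcal X\times[0,1]\to[0,1]$ be measurable. Define*
$$
p_m(x)=\mathbf 1\{g(x)>m\}(h+\beta f(x,m)),\qquad b(x,m)=f(x,m)-P_x\Phi_{p_m},
$$
*and $U(z)=\int_0^1\Phi_{p_m}(z)\,dm$. For $z_x\ge1$, put $w(m)=1-\Phi_{p_m}(z-e_x)$. Then*
$$
\begin{aligned}
U(z)-hr(x)-\beta\,\mathbb E_{\xi\sim P_x} U(z-e_x+\xi)
={}&\Big[h(g(x)-r(x))-\beta\int_{g(x)}^1f(x,m)\,dm\Big]\\
&+\beta\int_0^1w(m)b(x,m)\,dm\\
&+\int_{g(x)}^1(1-w(m))(h+\beta f(x,m))\,dm .
\end{aligned}\tag{4}
$$
*The last term is non-negative. It vanishes if $x$ has the largest index among the types in $z$.*

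(ii) *There is an index $G$ with $\psi^G_x(G(x))=0$ for all $x$. Its priority rule is optimal, and $V^*(z)=\int_0^1\Phi_{p^G_m}(z)\,dm$.*

*Proof.* (i) Fix $m$ and drop it from the notation. Write $z'=z-e_x+\xi$. By (2),
$$
\Phi(z)=1-w(1-p(x)),\qquad \mathbb E\Phi(z')=1-w(1-f+b).
$$
If $m<g(x)$, then $1-p(x)=\beta(1-f)$, and so
$$
\Phi(z)-\beta\,\mathbb E\Phi(z')=h+\beta wb.\tag{5}
$$
If $m\ge g(x)$, then $p(x)=0$, and so
$$
\Phi(z)-\beta\,\mathbb E\Phi(z')=-\beta f+\beta wb+(1-w)(h+\beta f).
$$
Integrating over $m$ and subtracting $hr(x)$ gives (4). If $x$ has the largest index in $z$, then every type in $z$ is closed at each level $m\ge g(x)$. Hence $w(m)=1$ at those levels.

(ii) Let $(Tg)(x)$ be the root of $\psi^g_x$. The map $T$ is monotone on $[0,1]^D$, so Tarski's theorem gives a fixed point $G$. Apply (i) with $g=G$ and $f(x,m)=P_x\Phi_{p^G_m}$. Then $p_m=p^G_m$, and the first two terms on the right of (4) vanish. Therefore $U$ solves (1), and any available type with the largest $G$ attains the maximum. ∎

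**Remark 1.** The proof uses counterparts of the two conditions in [5]. The statistic $-\ln(1-\Phi_p(z))$ is linear in $z$, so the pulled arm can be split off. Merging populations preserves the product form, so all other arms reduce to the number $w(m)$. In [5], the value is a sum over systems. Here the arms compete for pulls, and the sum is over levels.

## 4. The learning policy and its structural properties

The learner maintains an index $g$ whose values are multiples of $\varepsilon$. Initially $g\equiv1$. Given $g$ and the data available before episode $k$, it evaluates level $m$ by setting $q^0=0$ and
$$
\begin{aligned}
q^{i+1}(x)&=\mathbf 1\{g(x)>m\}\big(h+\beta F(\hat P_{k,x},\Phi_{q^i},\theta_k(x))\big),\qquad 0\le i<J,\\
A^g_k(x,m)&=F(\hat P_{k,x},\Phi_{q^J},\theta_k(x)).
\end{aligned}\tag{6}
$$
These quantities are constant in $m$ on each interval $[j\varepsilon,(j+1)\varepsilon)$. Only the $1/\varepsilon$ *grid levels* $0,\varepsilon,\dots,1-\varepsilon$ therefore need to be evaluated.

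**The policy.** Before episode $k$, as long as some type $x$ satisfies
$$
h(g(x)-\bar r_k(x))>\beta\int_{g(x)}^1A^g_k(x,m)\,dm+2\varepsilon,\tag{7}
$$
lower $g(x)$ by $\varepsilon$ and update $A_k^g$. Call the resulting index $g_k$, and follow its priority rule $\pi_k$ throughout the episode.

Inequality (7) cannot hold when $g(x)=0$, so there are at most $D/\varepsilon$ decrements in total. A grid level needs re-evaluation only when a batch is completed or a type closes at that level. This happens at most $D(L+2)$ times, and each evaluation takes $J+1$ passes over the current batches. The number of arithmetic operations is thus polynomial in $D$, $H$, $K$ and the size of the data. For Markovian bandits, the computation separates by arm and takes $\tilde O(nS^3H^2K)$ operations in total.

We first show that the learned indices stay above the true ones.

**Proposition 1.** *With probability at least $1-2^{-L}$, for all $k$ and $x$,*
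$$
g_k(x)\ge G(x),\qquad |\hat r_k(x)-r(x)|\le\sqrt{\theta_k(x)}.\tag{8}
$$

*Proof.* See Appendix A.2. ∎

The harder task is to show that the estimates are not too large. Lemma 1(ii) does not apply to $\Phi_{q^i}$, because this function depends on the data. We therefore compare (6) with a recursion in the true model. For radii $\rho_k(x,m)$, let $p_{k,m}$ be the least solution of
$$
p_{k,m}(x)=\mathbf 1\{g_k(x)>m\}(h+\beta f_k(x,m)),\qquad f_k(x,m)=F\big(P_x,\Phi_{p_{k,m}},4\rho_k(x,m)\big).\tag{9}
$$
It exists by monotone iteration, as for (3). These objects are used only in the analysis.

For a batch $B$, let $x_B$ be its type and $|B|$ its size. We measure the total size of the radii up to episode $k$ by
$$
\Lambda_k(m)=\sum_B|B|\,\max\{\rho_{k'}(x_B,m):k'\le k,\ B\text{ is current in episode }k'\},
$$
where an empty maximum is $0$. The learner's own radii $\theta_k$ would give at most $36DL(L+1)$. The next result shows that a constant multiple of this total suffices.

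**Proposition 2.** *There are radii $\rho_k(x,m)\ge\theta_k(x)$, determined by the true model and the history before episode $k$, with the following properties. They are constant in $m$ on each grid interval, and they equal $1$ for types without a completed batch. Moreover:*

(i) *$A_k^{g_k}(x,m)\le f_k(x,m)$ for all $k$, $x$ and $m<1$.*

(ii) *With probability at least $1-2^{-L}$, we have $\Lambda_K(m)\le180DL^2$ for all $m<1$.*

*Proof.* See Appendix A.3. ∎

The proof doubles the radius of a batch whenever that batch fails a comparison with (9). At a fixed level, the list of closures, batch completions and doublings determines every function that is ever tested. There are few enough such lists for a union bound, whatever the offspring laws are.

It remains to convert radii into regret. Let $x_0,x_1,\dots$ be the types pulled in episode $k$. Let $\tau_k$ count the pulls up to and including the first one that completes a batch, or all pulls of the episode if none does. Let $I_k$ indicate that a batch is completed in the episode. Write $\mathbb E_k$ for expectation given the earlier history and $z^k$, and put
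$$
C_k(m)=\mathbb E_k\sum_{t<\tau_k}\rho_k(x_t,m).
$$

**Proposition 3.** *If (8) holds in episode $k$ for all $x$, then*
$$
V^*(z^k)-V^{\pi_k}(z^k)\le\int_0^1\Big(6\sqrt{C_k(m)}+16\,C_k(m)\Big)dm+2\varepsilon H+\mathbb E_kI_k .
$$

*Proof.* See Appendix A.4. ∎

## 5. Regret bounds

Together, the three propositions give our main result.

**Theorem 2.** *For every branching bandit with $D$ types, every $\beta\in(0,1)$ and every $K\ge1$, the policy of Section 4 satisfies*
$$
\mathrm{Reg}(K)\le10^4\,H\min\big\{K,\ L\sqrt{DK}\big\}.
$$

*Proof.* See Appendix A.5. ∎

A matching lower bound holds already for Markovian bandits.

**Theorem 3.** *Let $n,S\ge2$, $\beta\ge1/2$ and $K\ge1$. For every learner, there is a Markovian bandit with $n$ arms, $S$ states per arm and i.i.d. initial states on which*
$$
\mathrm{Reg}(K)\ge\frac{H}{960}\min\big\{K,\sqrt{nSK}\big\}.
$$

*Proof.* See Appendix A.6. ∎

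Take $n=2$ and $S=\lfloor D/2\rfloor$ in Theorem 3. For $D\ge4$ and $H\ge2$, it follows that the minimax regret of branching bandits is $H\min\{K,\sqrt{DK}\}$ up to a factor $O(L)$. Arbitrary branching is thus no harder to learn than a single transition per pull, apart from this factor.

Table 1 compares the bounds for Markovian bandits. The authors of [7] suggested that their gap in $H$ might be due partly to their lower bound and partly to updating the policy only between episodes. Theorem 3 confirms the first explanation. Theorem 2 shows that updates between episodes suffice.

**Table 1.** Regret for Markovian bandits with $K\ge nS$, omitting constants and logarithms.

| Result | Regret | Guarantee | Time in $n$ |
|---|---|---|---|
| MB-PSRL [7] | $H^{3/2}S\sqrt{nK}+H^2nS^{3/2}$ | Bayesian | linear |
| MB-UCRL2 [7] | $H^{3/2}S\sqrt{nK}+H^2nS^{3/2}$ | worst case | exponential |
| MB-UCBVI [7] | $H^{5/2}S\sqrt{nK}+H^3nS^{3/2}$ | worst case | linear |
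| Theorem 2 | $H\sqrt{nSK}$ | worst case | linear |
| Lower bound of [7] | $\sqrt{HnSK}$ | | |
| Theorem 3 | $H\sqrt{nSK}$ | | |

The bounds also measure the value of pooling. If the $n$ arms are known to be copies of one $S$-state chain, then $D=S$. The regret is then $O(H\sqrt{SK}\log(SHK))$ for every $n$, whereas unrelated arms can force regret of order $H\sqrt{nSK}$ when $K\ge nS$.

## 6. An application to multiclass queues

Consider a discrete-time version of Klimov's model [10], with one server and $d$ job classes. In each period, the server idles or serves one job. A served job of class $x$ leaves or takes a class $y$, possibly equal to $x$, according to an unknown law that depends on $x$. The outcome is observed. A vector $\alpha_t$ of new jobs then arrives. The arrival vectors are i.i.d., with an unknown law of finite mean.

Each class-$x$ job present at the start of a period incurs a known cost $c(x)\in[0,1]$. Episodes end with probability $h$ per period. The queue need not be stable.

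**Theorem 4.** *There is a polynomial-time learner whose expected holding cost over $K$ episodes exceeds that of the optimal policy, from the same initial states, by $O\big(H^2\sqrt{dK}\log(2dHK)\big)$.*

*Proof.* We use the standard conversion of holding costs into rewards [15]. Add one permanent arm of a new type with cost $0$. Pulling it represents idling. The offspring of a pull consists of the successor of the pulled arm, if any, and that period's arrivals. This is a branching bandit with $D=d+1$ whose population is never empty.

If the pulled arm changes from $x_t$ to $y_t$, assign the reward $R_t=(1+c(x_t)-c(y_t))/2\in[0,1]$, where a departed job has cost $0$. The populations $Z_t$ then satisfy
$$
c\cdot Z_{t+1}=c\cdot Z_t+c\cdot\alpha_t+1-2R_t .
$$
Treating termination as discounting, the expected cost of an episode is
$$
\mathbb E\sum_{t\ge0}\beta^t\,c\cdot Z_t=H\,c\cdot Z_0+\beta H^2\big(1+\mathbb E[c\cdot\alpha_0]\big)-2\beta H\,\mathbb E\sum_{t\ge0}\beta^tR_t .
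$$
Only the last term depends on the policy. The excess cost therefore equals $2\beta H\,\mathrm{Reg}(K)$, and Theorem 2 applies. ∎

This bound does not depend on the arrival rates or the initial backlog. We do not claim that its dependence on $H$ is optimal for queues.

## 7. Conclusion

Branching bandits can be learned with regret of order $H\sqrt{DK}$, up to a logarithm, with no burn-in and no restriction on the offspring laws. The proof separates the pulled arm from one aggregate of the others, level by level. At each level, the learner's policies form a nested family of sets, and this keeps the cost of reusing pooled data small.

One logarithmic factor remains between our bounds, and we have not optimized the constants. Arms with several actions are a natural next case. For them, a nested family of sets no longer describes the policies, so Proposition 2 would need a new argument.

## Appendix A. Proofs

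For each type, we draw an infinite i.i.d. sequence of outcomes in advance and let successive pulls of that type reveal it. All $D(L+1)$ batches are then defined and mutually independent, whether or not the learner completes them.

### A.1. Proof of Lemma 1

(i) Monotonicity in $\theta$ is clear. Let $\varphi\le\varphi'$, and put $\Delta=\varphi'-\varphi$ and $\varphi_s=\varphi+s\Delta$ for $s\in[0,1]$. The derivative in $s$ of the second expression in the minimum is
$$
P\Delta+\frac{\theta\operatorname{Cov}_P(\varphi_s,\Delta)}{\sqrt{\theta\operatorname{Var}_P(\varphi_s)+\theta^2}}\ \ge\ P\Delta-\big|P[(\varphi_s-P\varphi_s)\Delta]\big|\ \ge\ 0,
$$
because $\Delta\ge0$ and $|\varphi_s-P\varphi_s|\le1$.

(ii) The claim is trivial if $\theta\ge1$. Otherwise $N>9$. Put $u=N\theta/9\ge1$, and let $\sigma$ and $\hat\sigma$ be the standard deviations of $\varphi$ under $P$ and $\hat P$. By Bernstein's inequality, except with probability $2e^{-u}$,
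$$
|\hat P\varphi-P\varphi|\le\sigma\sqrt{2u/N}+u/N\le\tfrac12\sigma\sqrt\theta+\tfrac19\theta .
$$
Theorem 10 of [12] states that the unbiased sample variance $s^2$ of $N\ge2$ i.i.d. variables in $[0,1]$ satisfies $|s-\sigma|\le\sqrt{2u/(N-1)}$, except with probability $2e^{-u}$. Since $|s-\hat\sigma|\le1/(2N)$, this gives $|\hat\sigma-\sigma|\le3\sqrt{u/N}=\sqrt\theta$.

When both bounds hold, the Cauchy–Schwarz inequality gives
$$
P\varphi-\hat P\varphi\le\tfrac12\hat\sigma\sqrt\theta+\tfrac{11}{18}\theta\le\sqrt{\theta\hat\sigma^2+\theta^2}
$$
and
$$
\hat P\varphi+\sqrt{\theta\hat\sigma^2+\theta^2}-P\varphi\le\tfrac34\big(2\sigma\sqrt\theta\big)+\tfrac{19}{36}(4\theta)\le\sqrt{4\theta\sigma^2+16\theta^2}.
$$
Truncation at $1$ preserves both inequalities. ∎

### A.2. Proof of Proposition 1

Let $v^i_m$ be the $i$-th iterate of (3) from $0$, with $g=G$. We first show that
$$
\Phi_{p^G_m}(z)-\Phi_{v^J_m}(z)\le\beta^J\le\varepsilon\qquad\text{for all }z.\tag{10}
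$$
Grow the full family forest of $z$, with the arms of $z$ at depth $0$. Mark each individual independently with probability $h$. Call an individual *reachable* if it and all its ancestors have $G>m$. By induction, $\Phi_{v^i_m}(z)$ is the probability that some reachable individual of depth less than $i$ is marked.

The left side of (10) is thus the probability that a marked reachable individual exists, but only at depth $J$ or more. On this event, there are at least $J$ reachable individuals of depth less than $J$, and none of them is marked. Given the forest, this has probability at most $\beta^J$, which proves (10).

Now require the following for every batch $B$, where $\theta_B=36L/|B|$:

- its mean reward is within $\sqrt{\theta_B}$ of $r(x_B)$;
- its empirical law satisfies $F(\hat P_B,\Phi_{v^i_m},\theta_B)\ge P_{x_B}\Phi_{v^i_m}$ for all grid levels $m$ and all $0\le i\le J$.

The functions $\Phi_{v^i_m}$ are deterministic. By Hoeffding's inequality and Lemma 1(ii), some requirement fails with probability at most
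$$
D(L+1)\big(2e^{-72L}+2^L(J+1)\cdot4e^{-4L}\big)\le2^{-L}.
$$
Here we used $J+1\le2HL$, $8DH\le2^L$ and $L\ge3$.

Assume that all requirements hold, so that $\bar r_k\ge r$. We show that each decrement preserves the inequality $g\ge G$, which is true initially. If $g\ge G$, then Lemma 1(i) and induction give $q^i\ge v^i_m$ in (6) at each grid level $m$. Hence, by (10), for $s\in[m,m+\varepsilon)$,
$$
A_k^g(x,s)\ge P_x\Phi_{v^J_m}\ge P_x\Phi_{p^G_m}-\varepsilon\ge P_x\Phi_{p^G_s}-\varepsilon .
$$
Inequality (7) then implies $\psi^G_x(g(x))>\varepsilon$. The function $\psi^G_x$ is increasing and 1-Lipschitz, with root $G(x)$. Therefore $g(x)-\varepsilon>G(x)$. ∎

### A.3. Proof of Proposition 2

Fix a grid level $m$. We construct the radii at $m$ and use them on all of $[m,m+\varepsilon)$.

*Construction.* A *configuration* specifies a set $O$ of open types, a current batch (or none) for each type, and an integer $i_B\ge0$ for each batch. It assigns the radius
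$$
\rho(x)=2^{i_B}\cdot36L/|B|
$$
to a type $x$ with current batch $B$, and $\rho(x)=1$ to a type without one. Its *reference vector* is the least solution of
$$
p(x)=\mathbf 1\{x\in O\}\big(h+\beta F(P_x,\Phi_p,4\rho(x))\big).
$$
A configuration names batches but does not contain their outcomes. Its reference vector is therefore a deterministic function of the configuration and the true model.

A current batch $B$ of type $x$ *fails* in a configuration if
$$
F(\hat P_B,\Phi_p,\rho(x))>F(P_x,\Phi_p,4\rho(x)).\tag{11}
$$

Initially, all types are open, no batch is current, and all $i_B=0$. Before episode $k$, once $g_k$ is computed, we update the configuration as follows and record each change as one letter.

1. For each newly completed batch of a type $x$, move to the next batch of $x$ and write "advance $x$".
2. For each $x\in O$ with $g_k(x)\le m$, remove $x$ from $O$ and write "close $x$".
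3. While some current batch fails, take the failing batch $B$ with the smallest type $x$. Increase $i_B$ by one, write "double $x$", and recompute the reference vector.

A batch with radius at least $1$ cannot fail, so step 3 terminates. Let $\rho_k(\cdot,m)$ be the resulting radii. The resulting reference vector is the vector $p_{k,m}$ of (9).

*Proof of (i).* Suppose that $q\le p_{k,m}$. No current batch fails, so Lemma 1(i) gives
$$
F(\hat P_{k,x},\Phi_q,\theta_k(x))\le F(\hat P_{k,x},\Phi_{p_{k,m}},\rho_k(x,m))\le f_k(x,m).
$$
For a type without a batch, all three terms equal $1$. Starting from $q^0=0$, induction in (6) now gives $q^i\le p_{k,m}$ for all $i\le J$. One more application of the display proves (i).

*Proof of (ii).* The complete record over $K$ episodes is a word in an alphabet of $3D$ letters. Each prefix of a word determines a configuration. For a possible record $\omega$ with final exponents $i_B$, define its weight by
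$$
Y(\omega)=\sum_{B:\,i_B\ge1}2^{i_B}.
$$

Fix $\omega$. For each batch $B$ with $i_B\ge1$, consider the prefix just before the last doubling of $B$. If the record equals $\omega$, then (11) holds for $B$ in the configuration of this prefix. Since $\omega$ is fixed, the function $\Phi_p$ and the radius $2^{i_B-1}\cdot36L/|B|$ in that inequality are deterministic. The inequality is therefore an event that depends only on the outcomes in $B$. By Lemma 1(ii), its probability is at most
$$
4\exp(-2L\,2^{i_B})\le(2e^{-2L})^{2^{i_B}}.
$$
These events are independent across batches. Hence
$$
\mathbb P(\text{record}=\omega)\le(2e^{-2L})^{Y(\omega)}.
$$

A record of weight $y$ has at most $D(L+1)$ advances, at most $D$ closures, and $\sum_Bi_B\le y/2$ doublings. If $y\ge y_0:=2D(L+2)$, its length is thus at most $y$. There are at most $(3D+1)^y\le(4D)^y$ such words. Since $8D\le2^L$,
$$
\mathbb P(Y\ge y_0)\le\sum_{y\ge y_0}(8De^{-2L})^y\le\sum_{y\ge y_0}2^{-Ly}\le2^{-2L}.
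$$
When $Y<y_0$,
$$
\Lambda_K(m)\le36L\sum_B2^{i_B}\le36L\big(D(L+1)+y_0\big)\le180DL^2 .
$$
A union bound over the at most $2^L$ grid levels completes the proof. ∎

### A.4. Proof of Proposition 3

Apply Theorem 1(i) to $g_k$ and $f_k$, and let $U$ and $b$ be the resulting functions. Write $\tau=\tau_k$. Let $Z_t$ be the population before pull $t$, and put $w_t(m)=1-\Phi_{p_{k,m}}(Z_t-e_{x_t})$.

*Reduction to single levels.* We have $g_k\ge G$ and $b\ge0$. Thus $p_{k,m}$ satisfies (3) for the index $G$ with "$\ge$". It follows that $p_{k,m}\ge p^G_m$, and so $U\ge V^*$.

Consider (4) at pull $t$. Its last term vanishes because $\pi_k$ is the priority rule of $g_k$. Inequality (7) fails for $g_k$, so Proposition 2(i) and (8) bound the first term by $2h\sqrt{\theta_k(x_t)}+2\varepsilon$.

We sum (4) over $t<\tau$, taking $U$ to be $0$ once the episode has ended. Optional stopping applies, since the increments are bounded and $\mathbb E_k\tau\le H$. The value of $U$ remaining at time $\tau$ is at most $I_k$, and later rewards are non-negative. Therefore
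$$
V^*(z^k)-V^{\pi_k}(z^k)\le2h\,\mathbb E_k\sum_{t<\tau}\sqrt{\theta_k(x_t)}+\int_0^1\Gamma(m)\,dm+2\varepsilon H+\mathbb E_kI_k,\tag{12}
$$
where
$$
\Gamma(m)=\mathbb E_k\sum_{t<\tau}\beta w_t(m)b(x_t,m)\le H.
$$
Since $\theta_k\le\rho_k$, the Cauchy–Schwarz inequality bounds the first term on the right of (12) by $2h\sqrt{HC_k(m)}\le2\sqrt{C_k(m)}$, for every $m<1$.

*The bound at one level.* Fix $m$ and drop it from the notation. Write $\Phi=\Phi_{p_{k,m}}$, $b_t=b(x_t,m)$ and $\sigma_t^2=\operatorname{Var}_{P_{x_t}}(\Phi)$. Put $X_0=\Phi(Z_0)$. Let $X_{t+1}=1$ if the random termination occurs after pull $t$, and $X_{t+1}=\Phi(Z_{t+1})$ otherwise. Let $\mu_t$ be the conditional mean of $X_{t+1}$ given the history before pull $t$ and the choice $x_t$.

If $x_t$ is open, then (5) gives $X_t-\mu_t=\beta w_tb_t$. If $x_t$ is closed, then all types present are closed, and $X_t=0$. In both cases,
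$$
X_t^2-\mu_t^2\le2\beta w_tb_t .
$$
By (2) and the law of total variance, the conditional variance of $X_{t+1}$ is at least $\beta w_t^2\sigma_t^2$. The conditional mean of $X_{t+1}^2-X_t^2$ is thus at least $\beta w_t^2\sigma_t^2-2\beta w_tb_t$. Summing over $t<\tau$ and using $0\le X_t\le1$, we get
$$
\mathbb E_k\sum_{t<\tau}\beta w_t^2\sigma_t^2\le1+2\Gamma .
$$

By (9), $b_t\le2\sigma_t\sqrt{\rho_k(x_t)}+4\rho_k(x_t)$. The Cauchy–Schwarz inequality now gives
$$
\Gamma\le2\sqrt{C_k(1+2\Gamma)}+4C_k\le2\sqrt{C_k}+\tfrac12\Gamma+8C_k .
$$
Hence $\Gamma\le4\sqrt{C_k}+16C_k$. Substituting this in (12) proves the claim. ∎

### A.5. Proof of Theorem 2

Let $\mathcal E_k$ be the event that (8) holds in episode $k$ for all $x$, and that $\Lambda_k(m)\le180DL^2$ for all $m<1$. This event is determined before episode $k$. By Propositions 1 and 2, it fails with probability at most $2^{1-L}\le1/K$.

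Fix $m$. By the tower property,
$$
\mathbb E\sum_k\mathbf 1_{\mathcal E_k}C_k(m)=\mathbb E\sum_k\mathbf 1_{\mathcal E_k}\sum_{t<\tau_k}\rho_k(x_t,m).
$$
We split the pulls counted on the right according to the current batch of the pulled type.

- *No current batch.* Such a pull completes batch $0$. There are at most $D$ of them, each with radius $1$.
- *Current batch $j<L$.* By the definition of $\tau_k$, every such pull belongs to batch $j+1$ of its type, which is twice as large as batch $j$. These pulls contribute at most $2\Lambda_{k^*}(m)\le360DL^2$, where $k^*$ is the last episode $k$ for which $\mathcal E_k$ holds.
- *Current batch $L$.* On $\mathcal E_k$, the radius is at most $180DL^2\,2^{-L}$. The expected total number of pulls is at most $HK\le2^L$, so these pulls contribute at most $180DL^2$ in expectation.

The sum is therefore at most $550DL^2$. Also, $\sum_kI_k\le D(L+1)$ and $2\varepsilon HK\le2$. Proposition 3 and the Cauchy–Schwarz inequality yield
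$$
h\,\mathrm{Reg}(K)\le6L\sqrt{550DK}+8800DL^2+D(L+1)+3 .
$$
If $DL^2\le K$, the right side is at most $10^4L\sqrt{DK}$. Otherwise $K\le L\sqrt{DK}$, and the trivial bound $h\,\mathrm{Reg}(K)\le K$ suffices. ∎

### A.6. Proof of Theorem 3

*The instances.* Each arm $a$ has waiting states $(a,s)$, for $s=1,\dots,S-1$, with reward $0$. It also has one absorbing state with reward $1$. A pull at $(a,s)$ moves the arm to its absorbing state with probability $\lambda_{a,s}$, and otherwise leaves it in place.

For each $s$, draw an arm $a_s$ independently and uniformly. For a parameter $\eta\in(0,1]$, set $\lambda_{a,s}=\lambda_1=(1+\eta)h/4$ if $a=a_s$, and $\lambda_{a,s}=\lambda_0=h/4$ otherwise. Each episode starts with all arms at a common, uniformly drawn $s$.

*The cost of a wrong pull.* When all arms are waiting, the optimal value is $v=\beta\lambda_1/(h+\beta\lambda_1)\le1/3$. Pulling an arm other than $a_s$ then falls short of the maximum in (1) by
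$$
\beta(\lambda_1-\lambda_0)(1-v)\ge\eta h/12 .
$$
Once some arm is absorbed, pulling a waiting arm falls short by $h$. The regret is $H$ times the expected sum of the shortfalls. Each pull of a waiting state $(a,s)$ with $a\ne a_s$ thus costs at least $\eta/12$.

*The number of wrong pulls.* Fix $s$. Condition on the sequence of initial states and on all $a_{s'}$ with $s'\ne s$. Let $K_s$ be the number of episodes that start at $s$. Write $\mathbb P_a$ for the law of the history when $a_s=a$, and $\mathbb P_0$ for its law when all $\lambda_{a,s}$ equal $\lambda_0$.

Let $T_a$ count the pulls of states $(a',s)$ with $a'\ne a$ that occur among the first $\lceil H\rceil$ pulls of an episode. Since $H\ge2$, we have $T_a\le\frac32HK_s$. Under $\mathbb P_0$, the expected number of pulls of waiting states among the first $\lceil H\rceil$ pulls of an episode started at $s$ is at least
$$
\sum_{0\le t<\lceil H\rceil}(\beta(1-\lambda_0))^t\ge\frac{1-e^{-1}}{5h/4}\ge\frac H2 .
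$$
As $n\ge2$, it follows that $\frac1n\sum_a\mathbb E_0T_a\ge HK_s/4$.

The relative entropy of $\mathrm{Ber}(\lambda_0)$ with respect to $\mathrm{Ber}(\lambda_1)$ is at most
$$
\frac{(\lambda_1-\lambda_0)^2}{\lambda_1(1-\lambda_1)}\le\frac{\eta^2h}{3}.
$$
The expected number of pulls in episodes started at $s$ is $HK_s$. The chain rule therefore gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\eta^2K_s/3$. By the inequalities of Pinsker and Jensen,
$$
\frac1n\sum_a\mathbb E_aT_a\ge\frac{HK_s}4-\frac32HK_s\,\eta\sqrt{\frac{K_s}{6n}}\ge H\Big(\frac{K_s}4-\frac{5\eta K_s^{3/2}}{8\sqrt n}\Big).
$$

Put $\kappa=K/(S-1)$. The variable $K_s$ is binomial with mean $\kappa$, so
$$
\mathbb EK_s^{3/2}\le\sqrt{\mathbb EK_s\,\mathbb EK_s^2}\le\kappa\sqrt{\kappa+1}.
$$
Choose $\eta=\frac15\min\{1,\sqrt{n/(\kappa+1)}\}$. The expected number of wrong pulls at $s$ is then at least $H\kappa/8$. Summing over $s$, the regret averaged over the instances is at least $\eta HK/96$.

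If $\kappa\le1$, then $\eta=1/5$. Otherwise $n/(\kappa+1)\ge nS/(4K)$. In both cases $\eta\ge\frac1{10}\min\{1,\sqrt{nS/K}\}$, so some instance has the stated regret. ∎
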